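\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{The role of skewness in learning stochastic differential equations\\ with weak noise at a fixed time step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic differential equations (SDEs) with weak noise are often learned through Gaussian approximations of the transition density. We show that, at a fixed time step, part of the information on the governing functions lies in the small correction that these approximations discard. Consider $n$ observed transitions in dimension $D\ge2$ with a known noise level $\eps\in(0,1]$. For periodic coefficients of smoothness $s\ge4D$, and any fixed step below a threshold independent of $n$ and $\eps$, we prove that the first three conditional cumulants stably determine the drift and the full diffusion matrix. Matching these cumulants attains the minimax $L^2$ error for the pair, which is of order
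\[
\min\Big\{1,\ \max\big\{(n\eps^2)^{-s/(2s+D)},\ n^{-s/(2s+D+2)},\ (n/\eps^4)^{-s/(2s+D+4)}\big\}\Big\}.
\]
For weak noise the effective sample size is therefore $n\eps^2$, and reducing the noise makes learning harder. We also treat arbitrary time steps and smooth nonperiodic coefficients. Suppose that the drift has a positive component in a fixed direction and that the bounded sampling region contains an orbit lasting two steps. As $\eps\to0$, the condition $n\eps^2\to\infty$ is then necessary for consistent learning, even of the drift alone. For generic diffusion matrices it is also sufficient on a subregion.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Many models in physics, chemistry and biology consist of a deterministic flow and a weak random forcing. Reaction networks and epidemics in large populations are typical examples. When neither the drift nor the diffusion is known, both must be inferred from snapshots of trajectories. The time between snapshots is often set by the experiment and does not shrink as more data are collected. One then wants to know how accurately the governing functions can be recovered, and which features of the data a learning method has to reproduce.

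Likelihood-based methods usually replace the transition density by a tractable approximation, obtained from a one-step integrator \cite{dietrich} or from moment matching \cite{look,solin}. Zhu and Li \cite{zhu} use random perturbation theory to construct a Gaussian approximation for weak noise, and extend it to a mixture, DynGMA, for data with low time resolution. They bound the error of the Gaussian approximation and leave open the error between the learned and the true governing functions. The analysis of that error by Gu et al.\ \cite{gu} concerns constant diffusion and an Euler--Maruyama loss.

Three lines of statistical work are close to this question. The first is parametric inference with small noise \cite{genon,sorensen,guy}. There, under an identifiability assumption, Gaussian contrasts estimate drift parameters with an error proportional to the noise level, even at a fixed step. The second is nonparametric inference at a fixed step and a fixed noise level. Gobet, Hoffmann and Rei\ss{} \cite{gobet} find minimax rates in one dimension, and Nickl \cite{nickl} proves stability and convergence rates for a scalar diffusivity in a reversible multidimensional model; see also \cite{giordano}. These arguments use the spectral theory of a self-adjoint generator and do not address vanishing noise. The third concerns ordinary differential equations with measurement error \cite{schotz,siebel}. Sch\"otz and Siebel \cite{siebel} show that a fixed step leaves an error that no amount of data removes, since different vector fields can have the same flow map. Table~\ref{tab} compares these settings.

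\begin{table}[t]
\centering
\caption{Settings of the closest statistical results. The last row assumes periodic coefficients and a step below a fixed threshold.}\label{tab}
\resizebox{\linewidth}{!}{
\begin{tabular}{l|cccc}
\toprule
&Nonparametric&Full diffusion matrix, $D\ge2$&Consistent at a fixed step&Vanishing dynamical noise\\
\midrule
Gaussian contrasts \cite{genon,sorensen,guy}&&\checkmark&drift parameters&\checkmark\\
Spectral methods \cite{gobet,nickl}&\checkmark&&\checkmark&\\
ODE regression \cite{schotz,siebel}&\checkmark&&&no such noise\\
Theorem~\ref{thm:rate}&\checkmark&\checkmark&\checkmark&\checkmark\\
\bottomrule
\end{tabular}}
\end{table}

In this paper, we determine how the ambiguity of the deterministic problem is resolved as noise of size $\eps$ is added. The Gaussian approximation does not resolve it, because its covariance is a moving average of the diffusion matrix along the flow. The skewness, which is of order $\eps$, does. Our results are as follows, all for $D\ge2$.
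\begin{itemize}
\item For sufficiently smooth periodic coefficients and a step below a fixed threshold, three conditional cumulants determine the SDE, with a stability estimate that is explicit in $\eps$ (Theorem~\ref{thm:stab}). No reversibility or nonresonance is assumed.
\item In the same setting we find the minimax error for the pair of governing functions, up to constants, for all sample sizes $n$ and all $\eps\in(0,1]$. Matching three cumulants attains it (Theorem~\ref{thm:rate}).
\item For any step and any bounded sampling region, every smooth SDE whose drift has a positive component in a fixed direction has neighbours that cannot be reliably distinguished from it while $n\eps^2$ stays bounded (Theorem~\ref{thm:nec}). For generic diffusion matrices, $n\eps^2\to\infty$ suffices as $\eps\to0$, on a subregion described in Theorem~\ref{thm:suf}.
\end{itemize}

The proofs use several known ideas. That the generator commutes with the transition operator is the basis of the moment conditions of Hansen and Scheinkman \cite{hansen}; its weak-noise limit is the energy conservation used below. Differentiation in time is classical for parabolic inverse problems with final data \cite{isakov}, and the zeros of a moving average are familiar from boxcar deconvolution \cite{johnstone}. The proof of Theorem~\ref{thm:nec} starts from the conjugation in \cite{siebel}. The genericity argument uses a theorem of Kruglikov and Matveev \cite{kruglikov} and their passage from one example to a dense set.

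Section~\ref{sec:setting} describes the learning problem. Section~\ref{sec:method} presents the method and the theorems, Section~\ref{sec:examples} gives explicit examples, and Section~\ref{sec:summary} concludes. The proofs are collected in the appendix.

\section{Learning weakly perturbed SDEs from data}\label{sec:setting}
We consider
\begin{equation}\label{eq:sde}
\mathrm dX_t=f(X_t)\dd t+\eps\,\sigma(X_t)\dd B_t,\qquad X_t\in\R^D,\quad D\ge2,
\end{equation}
where $B$ is a standard Brownian motion and $\eps\in(0,1]$ is known. The unknown is $\theta=(f,a)$ with $a=\sigma\sigma^\top$. We write $a(u,v)=u^\top av$. The generator is $L=f\cdot\nabla+\frac{\eps^2}2a:\nabla^2$, the semigroup is $P_t$, and $\varphi_t$ is the flow of $f$.

The data are $n$ independent pairs $(x_i,y_i)$. Here $x_i$ is uniform on a bounded open set $\Omega$, and $y_i\in\R^D$ is the state at time $\Delta$ of the solution started at $x_i$. The step $\Delta$ is fixed.

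Fix an integer $s\ge4D$ and $M\ge2$. Let $\mathcal C$ be the class of $\theta$ satisfying
\[
\norm f_{W^{s+1,\infty}}\le M,\qquad \norm a_{W^{s,\infty}}\le M,\qquad a\ge M^{-1}I,
\]
where the norms are maxima over entries and derivatives. Let $\Theta\subset\mathcal C$ be its $\Z^D$-periodic part. Whenever we use $\Theta$, we take $\Omega=(0,1)^D$. Then $\norm\cdot_r$ denotes the periodic $H^r$ norm, $\Pi_k$ is the projection onto the modes $e^{2\pi im\cdot x}$ with $|m|\le k$, and the learning error is
\[
\norm{\theta-\theta'}=\norm{f-f'}_0+\norm{a-a'}_0.
\]
We call $\theta$ \emph{smooth} if $f$, $a$ and all their derivatives are bounded and $a$ is uniformly positive definite.

The single-step Gaussian approximation of \cite{zhu}, before time discretization, is
\begin{equation}\label{eq:gauss}
\mathcal N\big(\varphi_\Delta(x),\ \eps^2\,\nabla\varphi_\Delta(x)\,A_\Delta(x)\,\nabla\varphi_\Delta(x)^\top\big),\qquad A_t=\int_0^t\varphi_\tau^*a\dd\tau,
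\end{equation}
where $\varphi^*a=(\nabla\varphi)^{-1}(a\circ\varphi)(\nabla\varphi)^{-\top}$. It depends on $f$ and $a$ only through one flow map and one moving average.

\section{Cumulant matching and its error}\label{sec:method}
\subsection{Stability of the first three cumulants}
Let $\kappa_j$ denote the $j$th cumulant. For $p\in\R^D$, define
\[
\Lambda_j(t,x,p)=\frac{\eps^{2-2j}}{j!}\,\kappa_j(p\cdot X_t\mid X_0=x),\qquad j=1,2,3.
\]
This is a homogeneous polynomial of degree $j$ in $p$. Norms of such functions are taken on their coefficients. The moments of $p\cdot X_t$ solve the backward Kolmogorov equation, so the product rule gives
\begin{equation}\label{eq:hier}
\partial_t\Lambda_1=L\Lambda_1,\qquad
\partial_t\Lambda_2=L\Lambda_2+\tfrac12a(\nabla\Lambda_1,\nabla\Lambda_1),\qquad
\partial_t\Lambda_3=L\Lambda_3+a(\nabla\Lambda_1,\nabla\Lambda_2),
\end{equation}
with initial values $x\cdot p$, $0$ and $0$. The system also makes sense at $\eps=0$. We call its solution at time $\Delta$ in that case the \emph{limiting cumulants} $\Lambda_j^0$. The first two describe \eqref{eq:gauss}.

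For $\theta\in\Theta$, the functions $\Lambda_1-x\cdot p$, $\Lambda_2$ and $\Lambda_3$ are periodic, and we set $\Pi_k(x\cdot p)=x\cdot p$. Primes refer to a second parameter $\theta'$. Put
\[
\mathfrak d_k(\theta,\theta')=\sum_{j=1}^3\eps^{j-2}\norm{\Pi_k(\Lambda_j'-\Lambda_j)(\Delta)}_0,\qquad
\Gamma(k)=\eps^{-1}+k+\eps^2k^2.
\]
The weights measure each cumulant in units of its sampling noise.

\begin{theorem}\label{thm:stab}
There is $\Delta_0=\Delta_0(D,s,M)>0$ with the following property. For each $\Delta\in(0,\Delta_0]$ there is $C=C(D,s,M,\Delta)$ such that, for all $\theta,\theta'\in\Theta$, $\eps\in(0,1]$ and $k\ge1$,
\[
\norm{\theta-\theta'}\le C\big(k^{-s}+\Gamma(k)\,\mathfrak d_k(\theta,\theta')\big).
\]
In particular, the first three conditional cumulants at time $\Delta$ determine $\theta$ in $\Theta$.
\end{theorem}

The term $\eps^{-1}$ in $\Gamma$ is the cost of reading the skewness. The term $k$ comes from averaging along the flow, and $\eps^2k^2$ comes from diffusive smoothing.

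\subsection{Estimator and minimax error}\label{sec:est}
To detect a skewness of order $\eps$, the mean must first be removed with high accuracy. For responses $u_i$ on a subsample $\mathcal I$, write
\[
S_k[u](x)=\sum_{|m|\le k}\frac1{|\mathcal I|}\sum_{i\in\mathcal I}u_i\,e^{2\pi\mathrm im\cdot(x-x_i)}.
\]
Assume that $n\eps^2\ge1$ and $n\ge5$; otherwise return any fixed element of $\Theta$. Split the data into five nearly equal parts and set $k_0=n^{1/(4D)}$. For a fixed $p$, put $z=p\cdot(y-x)$ and proceed as follows.
\begin{enumerate}
\item Starting from $\mu_0=0$, compute $\mu_i=\mu_{i-1}+S_{k_0}[z-\mu_{i-1}(x)]$ on part $i$, for $i=1,2,3$.
\item Put $u=(z-\mu_3(x))/\eps$ and compute $\widetilde V=S_{k_0}[u^2]$ on part 4.
\item On part 5, compute
\[
\widehat\Lambda_1=x\cdot p+\Pi_k\mu_3+\eps S_k[u],\qquad
\widehat\Lambda_2=\tfrac12S_k[u^2],\qquad
\widehat\Lambda_3=\tfrac1{6\eps}S_k[u^3-3\widetilde V(x)u].
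\]
\end{enumerate}
By polarization, finitely many $p$ give all the coefficients. Let $\widehat\theta$ minimize
\begin{equation}\label{eq:loss}
\mathrm{Loss}(\theta')=\sum_{j=1}^3\eps^{j-2}\norm{\Pi_k\Lambda_j'(\Delta)-\widehat\Lambda_j}_0
\end{equation}
over $\Theta$ up to an error $n^{-1/2}$. It can be chosen measurably from a countable dense subset. We use $k=k_*$, where
\[
k_*=\min\big\{(n\eps^2)^{1/(2s+D)},\ n^{1/(2s+D+2)},\ (n/\eps^4)^{1/(2s+D+4)}\big\}.
\]

\begin{theorem}\label{thm:rate}
Let $0<\Delta\le\Delta_0$ and $r_{n,\eps}=\min\{1,k_*^{-s}\}$. There are $c,C>0$, depending only on $D,s,M,\Delta$, such that for all $n\ge1$ and $\eps\in(0,1]$,
\[
c\,r_{n,\eps}\le\inf_{\widetilde\theta}\sup_{\theta\in\Theta}\E_\theta\norm{\widetilde\theta-\theta}
\le\sup_{\theta\in\Theta}\E_\theta\norm{\widehat\theta-\theta}\le C\,r_{n,\eps}.
\]
The infimum is over all estimators. The lower bound already holds for estimating $a$ when $f$ is a suitable known constant.
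\end{theorem}

With $\nu=2s+D+2$, the regimes are
\[
\begin{array}{c|cccc}
\eps&(0,n^{-1/2}]&[n^{-1/2},n^{-1/\nu}]&[n^{-1/\nu},n^{-1/(2\nu)}]&[n^{-1/(2\nu)},1]\\ \hline
r_{n,\eps}&1&(n\eps^2)^{-s/(2s+D)}&n^{-s/(2s+D+2)}&(n/\eps^4)^{-s/(2s+D+4)}
\end{array}
\]
Thus the error is smallest at intermediate noise levels. The theorem also shows that the exact likelihood cannot improve on three cumulants by more than a constant factor in the worst case.

\subsection{Bounded sampling regions and arbitrary time steps}
The lower bound above uses a drift in resonance with the period. The barrier $n\eps^2$ is not caused by periodicity, however, and in a bounded region it affects the drift too.

\begin{theorem}\label{thm:nec}
Let $\Delta>0$, let $\Omega$ be bounded and open, and let $U\subset\Omega$ be nonempty and open. Let $\theta$ be smooth, with $\inf_xf(x)\cdot e>0$ for some vector $e$. Every $C^\infty$ neighbourhood of $\theta$ contains a smooth $\theta'$ such that:
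\begin{enumerate}
\item[(i)] $f'\not\equiv f$ and $a'\not\equiv a$ on $U$;
\item[(ii)] $\theta$ and $\theta'$ have the same Gaussian approximation \eqref{eq:gauss} for all $x\in\Omega$ and all $\eps$;
\item[(iii)] the squared Hellinger distance between their exact transition laws is $O(\eps^2)$, uniformly for $x\in\Omega$.
\end{enumerate}
Consequently, if $n\to\infty$ with $n\eps^2$ bounded, no estimator of $f|_U$ or of $a|_U$ is consistent at both $\theta$ and $\theta'$.
\end{theorem}

By (ii), the loss built from \eqref{eq:gauss} takes equal values at $\theta$ and $\theta'$ for every data set, however large. The third cumulant generically removes this ambiguity.

\begin{theorem}\label{thm:suf}
Let $\Delta>0$, let $\Omega$ be bounded and open, and let $f$ be a smooth drift. Let $U\subset\Omega\cap\varphi_\Delta(\Omega)$ be open and connected. Suppose that, for some $z$, we have $\varphi_{[0,\Delta]}(z)\subset U$ and $t\mapsto\varphi_t(z)$ is injective on $[-\Delta,\Delta]$. Then there is a $C^\infty$-open and dense set $\mathcal A$ of smooth diffusion matrices such that, for $\theta=(f,a)$ with $a\in\mathcal A$:
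\begin{enumerate}
\item[(i)] every $\theta'\in\mathcal C$ with the same three limiting cumulants on $\Omega$ equals $\theta$ on $U$;
\item[(ii)] if $\theta\in\mathcal C$, $\eps\to0$ and $n\eps^2\to\infty$, then a cumulant matching estimator converges to $\theta$ uniformly on $U$ in probability. This estimator uses only the data, $\eps$, $\Delta$, $\Omega$ and $\mathcal C$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a drift as in Theorem~\ref{thm:nec}, a suitable $U$ exists whenever $\Omega$ contains an orbit segment of duration $2\Delta$. It can be taken relatively compact in $\Omega\cap\varphi_\Delta(\Omega)$. The rank condition that defines $\mathcal A$ in the proof is open jointly in $(f,a)$. Hence, for generic $a$, large $M$ and $\eps\to0$, consistent estimation on $U$ throughout a small neighbourhood of $\theta$ is possible if and only if $n\eps^2\to\infty$.
\end{remark}

\section{Examples}\label{sec:examples}
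\subsection{A diffusion that is visible in the third cumulant}
Let $\xi=2\pi/\Delta$, $\lambda=\eps^2\xi^2/4$ and $|\alpha|<1$, and consider
\[
\mathrm dX^1=\mathrm dt+\eps\dd B^1,\qquad \mathrm dX^2=-\lambda X^2\dd t+\eps\sqrt{1+\alpha\cos\xi X^1}\dd B^2.
\]
The means do not depend on $\alpha$, and the components are uncorrelated. Since $\E\cos\xi X_t^1=e^{-2\lambda t}\cos\xi(x_1+t)$, the contribution of $\alpha$ to the variance of $X^2_\Delta$ is
\[
\eps^2\alpha e^{-2\lambda\Delta}\int_0^\Delta\cos\xi(x_1+t)\dd t=0.
\]
So even the exact mean and covariance miss $\alpha$. Gaussian integration by parts gives
\[
\kappa_3(X^1_\Delta,X^2_\Delta,X^2_\Delta)=\eps^4\Delta e^{-2\lambda\Delta}\,\alpha\cos\xi x_1,
\]
which displays the missing term.

\subsection{A dissipative system}
Take $f(x)=-(x_1,\lambda x_2)$ with $\lambda>1$, take $a=I$, and let $\Omega$ be a disc centred at $0$. Add $\alpha|x_1|^{2\lambda}\cos(2\pi\log|x_1|/\Delta)$ to $a_{22}$, with $\alpha$ small, and cut off this term and $f$ outside a larger disc. The added term has $r$ derivatives for every integer $r<2\lambda$, and it leaves $A_\Delta$ unchanged on $\Omega$. By Lemma~\ref{lem:hell}, the two systems cannot be reliably distinguished while $n\eps^2$ stays bounded.

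\subsection{Genericity cannot be dropped}
For $D=3$ and $a=I$, the drifts $e_1$ and $e_1+(2\pi/\Delta)(0,-x_3,x_2)$ have the same transition law at time $\Delta$. This is classical aliasing \cite{phillips}. After a cutoff far from $\Omega$, the limiting cumulants still agree on $\Omega$. Thus Theorem~\ref{thm:suf} does not hold for every $a$.

\section{Summary}\label{sec:summary}
We have quantified the error in the governing functions learned from data with a fixed time step. For the periodic class $\Theta$ and $\Delta\le\Delta_0$, three conditional cumulants give the optimal rate at every noise level. For weak noise the effective sample size is $n\eps^2$. The same threshold appears at arbitrary steps under the hypotheses of Theorems~\ref{thm:nec} and~\ref{thm:suf}. These results suggest that density approximations intended for learning, including Gaussian mixtures, should be designed to reproduce the skewness.

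Several questions remain. We have not studied the cost of minimizing \eqref{eq:loss}, and we prove no rate for DynGMA itself. Theorem~\ref{thm:rate} concerns the pair $(f,a)$, and the periodic drift alone may admit a faster rate. Sharp rates for large steps or for less regular coefficients are also not covered.

\appendix
\section{Proofs}
\subsection{Semigroup estimates}
In this subsection and the next, $C$ depends only on $D,s,M$. The symbol $O_r(\eta)$ denotes a function with $H^r$ norm at most $C\eta$, and a dot denotes a time derivative. Let $K=(ap)\cdot\nabla$. It acts on functions $g(x,p)$ that are homogeneous polynomials of degree at most three in $p$.

\begin{lemma}\label{lem:semi}
Let $\theta\in\Theta$ and $\eps,t\in(0,1]$. Then $\norm{P_tg}_r\le C\norm g_r$ for integers $-1\le r\le s+1$. For $r=0,1$,
\begin{align}
\norm{P_tg}_{r+1}&\le C(\eps\sqrt t)^{-1}\norm g_r,\label{eq:smooth}\\
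\norm{(P_t-1)g}_{r-1}+\norm{[K,P_t]g}_{r-1}&\le C\sqrt t\,\norm g_r,\label{eq:comm}\\
\norm g_r&\le C(\norm{Kg}_{r-1}+\norm g_{r-1}).\label{eq:korn}
\end{align}
\end{lemma}
\begin{proof}
For $0\le r\le s+1$, the Leibniz rule and integration by parts give
\[
\langle Lg,g\rangle_r\le-c\eps^2\norm g_{r+1}^2+C\norm g_r^2.
\]
At the highest order, one derivative is first moved off $a:\nabla^2g$, so only $s$ derivatives of $a$ occur. For $r=-1$, write $g=(1-\sum_i\partial_i^2)h$. Then $\langle Lg,g\rangle_{-1}=\langle h,L^*h\rangle_1$, and the same bound follows. Gronwall's inequality yields
\[
\norm{P_tg}_r^2+\eps^2\int_0^t\norm{P_\tau g}_{r+1}^2\dd\tau\le C\norm g_r^2.
\]
Since $\norm{P_tg}_{r+1}\le C\norm{P_\tau g}_{r+1}$ for $\tau\le t$ and $r=0,1$, this gives \eqref{eq:smooth}.

Both $L$ and $[K,L]$ are a first-order operator plus $\eps^2$ times a second-order operator. By \eqref{eq:smooth}, they send $P_\tau g$ to $O_{r-1}(\tau^{-1/2}\norm g_r)$. Now \eqref{eq:comm} follows from $P_t-1=\int_0^tLP_\tau\dd\tau$ and $[K,P_t]=\int_0^tP_{t-\tau}[K,L]P_\tau\dd\tau$.

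The symbol of $K$ is multiplication by the nonzero linear form $p\mapsto i\xi\cdot ap$. This is injective on polynomials, uniformly for $|\xi|=1$ and $\theta\in\Theta$. Hence $K^*K$ is a strongly elliptic system, and G\aa rding's inequality gives \eqref{eq:korn} for $r=1$. Elliptic regularity shows that $1+K^*K:H^2\to L^2$ has a uniformly bounded inverse. By duality, so does $1+K^*K:L^2\to H^{-2}$. This gives the case $r=0$.
\end{proof}

Duhamel's formula in \eqref{eq:hier} now gives, for $t\le1$,
\begin{equation}\label{eq:reg}
\begin{gathered}
\norm{\Lambda_1-x\cdot p}_{s+1}+\norm{\Lambda_2}_s\le Ct,\qquad \norm{\Lambda_3}_{s-1}\le Ct^2,\\
\norm{\dot\Lambda_1}_{C^3}+\norm{\dot\Lambda_2}_{C^3}\le C,\qquad\norm{\dot\Lambda_3}_{C^3}\le Ct.
\end{gathered}
\end{equation}
The second line uses the equations and the embedding $H^{s-3}\subset C^3$.

\subsection{Proof of Theorem~\ref{thm:stab}}
Assume that $\Delta\le1$. Put $b=f'-f$, $w=a'-a$, $\beta=b\cdot p$, $\omega=\frac12w(p,p)$ and $d_j=\Lambda_j'-\Lambda_j$. Define
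\[
K_j(t)=\tfrac12a\big(\nabla(\Lambda_j+\Lambda_j'),\nabla\,\cdot\,\big),\qquad
G_j=b\cdot\nabla\Lambda_j'+\tfrac{\eps^2}2w:\nabla^2\Lambda_j'+\tfrac12\sum_{i+l=j}w(\nabla\Lambda_i',\nabla\Lambda_l'),
\]
where $i,l\ge1$. Subtracting the two systems \eqref{eq:hier} gives
\[
\dot d_j=Ld_j+\sum_{i+l=j}K_id_l+G_j,\qquad d_j(0)=0.
\]
Thus $v_j=\dot d_j$ satisfies
\begin{equation}\label{eq:v}
\dot v_j=Lv_j+\sum_{i+l=j}(K_iv_l+\dot K_id_l)+\dot G_j.
\end{equation}
The initial values $v_j(0)=G_j(0)$ are $\beta$, $\omega$ and $0$. The functions
\begin{equation}\label{eq:R}
R_j=v_j(\Delta)-G_j(\Delta)=\Big(Ld_j+\sum_{i+l=j}K_id_l\Big)(\Delta)
\end{equation}
are controlled by the differences of the cumulants at time $\Delta$.

We measure the drift in a norm adapted to the diffusion length $\ell=\eps\sqrt\Delta$:
\[
|g|_\ell=\inf\{\norm{g_0}_1+\ell^{-1}\norm{g_1}_0:\ g=g_0+g_1\}.
\]
It dominates $\norm g_0$. The projection $\Pi_k$ and multiplication by $C^1$ functions are bounded for it, uniformly in $\ell$. Lemma~\ref{lem:semi} gives
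\begin{equation}\label{eq:ell}
\norm{P_tg}_1\le C\sqrt{\Delta/t}\ |g|_\ell,\qquad 0<t\le\Delta.
\end{equation}
Set $P=P_\Delta$ and
\begin{gather*}
N=\norm w_0+\Delta|b|_\ell,\qquad F=\Delta^{1/4}N+\rho,\\
\rho=k^{-s}+|\Pi_kR_1|_\ell+\norm{\Pi_kR_2}_0+\Delta^{-1}\big(\norm{\Pi_kR_3}_{-1}+\norm{d_1(\Delta)}_0+\norm{d_2(\Delta)}_0\big).
\end{gather*}
We show that $N\le CF$.

\emph{Step 1: the mean.} By \eqref{eq:reg}, $|\dot G_1|_\ell\le C(|b|_\ell+\eps^2\ell^{-1}\norm w_0)\le CN/\Delta$. Hence \eqref{eq:v} and \eqref{eq:ell} give, for $t\le\Delta$,
\begin{equation}\label{eq:one}
v_1(t)=P_t\beta+O_1(N),\qquad d_1(t)=O_1(N),\qquad |R_1-(P-1)\beta|_\ell\le CN.
\end{equation}
Integrating $v_1$ and using \eqref{eq:comm}, we get $d_1(\Delta)=\Delta\beta+O_{-1}(\sqrt\Delta N)$. Splitting at frequency $\Delta^{-1/4}$ and using $\ell\le\Delta^{1/4}$ gives $\norm b_0\le C(\Delta^{-1/4}\norm b_{-1}+\Delta^{1/4}|b|_\ell)$. Therefore
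\begin{equation}\label{eq:lowb}
\Delta\norm b_0+\Delta\norm{v_1(t)}_0+\norm{d_1(t)}_0\le CF.
\end{equation}

\emph{Step 2: the covariance.} The coefficients of $K_1(t)-K$ and $K_2(t)$ are $O(t)$ in $C^1$, and those of $\dot K_1,\dot K_2$ are $O(1)$. Also $t\norm{P_t\beta}_1\le CN$. So the forcing in \eqref{eq:v} for $j=2$ is $KP_t\beta+O_0(N+\norm b_0)$. Apply Duhamel's formula and commute $K$ with the semigroup. By \eqref{eq:comm} and \eqref{eq:ell}, the commutator contributes at most $C\sqrt\Delta\int_0^\Delta\norm{P_\tau\beta}_1\dd\tau\le C\sqrt\Delta N$. With $\gamma=\Delta KP\beta$, we obtain
\begin{equation}\label{eq:two}
v_2(t)=P_t\omega+tKP_t\beta+O_0(F),\qquad R_2=(P-1)\omega+\gamma+O_0(F).
\end{equation}
In particular, $\norm{v_2}_0\le C(N+F)$ and $\norm{d_2(t)}_0\le CF$. Integration, \eqref{eq:comm} and \eqref{eq:lowb} give $d_2(\Delta)=\Delta\omega+O_{-1}(\Delta F)$. Thus
\begin{equation}\label{eq:loww}
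\norm w_{-1}\le CF.
\end{equation}

\emph{Step 3: the third cumulant.} By \eqref{eq:reg}, $\norm{\dot G_3}_{-1}\le C(\Delta\norm b_0+\norm w_{-1})\le CF$. The terms $(K_1-K)v_2$, $K_2v_1$, $\dot K_1d_2$ and $\dot K_2d_1$ are $O_{-1}(F)$ by Steps 1 and 2. The forcing for $j=3$ is therefore $K(P_t\omega+tKP_t\beta)+O_{-1}(F)$. In Duhamel's formula, move $P_{\Delta-t}$ past the outer $K$ by \eqref{eq:comm} with $r=0$, and past the inner $K$ with $r=1$. Each move changes the integrand by $O_{-1}(\sqrt\Delta N)$. Hence
\begin{equation}\label{eq:three}
\Delta^{-1}R_3=K(P\omega+\tfrac12\gamma)+O_{-1}(F).
\end{equation}

\emph{Step 4: closing the estimate.} The leading expressions for $R_1$, $R_2$ and $\Delta^{-1}R_3$ are bounded in $H^{s+1}$, $H^s$ and $H^{s-1}$ by Lemma~\ref{lem:semi}. Their parts above frequency $k$ are therefore $O(k^{-s})$ in $H^1$, $L^2$ and $H^{-1}$. Applying $\Pi_k$ to \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} bounds the remaining parts. We find
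\begin{equation}\label{eq:sys}
\Delta|(P-1)\beta|_\ell+\norm{(P-1)\omega+\gamma}_0+\norm{K(P\omega+\tfrac12\gamma)}_{-1}\le CF.
\end{equation}
The operator $P-1$ need not have a uniformly bounded inverse. Instead we use the argument of the mean ergodic theorem: $\gamma$ is almost invariant and almost in the range of $P-1$, so it is small. Indeed,
\[
(P-1)\gamma=\Delta KP(P-1)\beta+\Delta[P,K]P\beta=O_0(F)
\]
by \eqref{eq:ell}, \eqref{eq:sys} and \eqref{eq:comm}. For an integer $1\le J\le1/\Delta$, the identity
\[
J\gamma=\sum_{i=0}^{J-1}(1-P^i)\gamma+\sum_{i=0}^{J-1}P^i\big((P-1)\omega+\gamma\big)+(1-P^J)\omega
\]
then gives $\norm\gamma_0\le C(JF+N/J)$.

By \eqref{eq:sys}, $\norm{K\omega}_{-1}\le C(F+\norm\gamma_0)$. Apply \eqref{eq:korn} to $\omega$ with $r=0$ and to $P\beta$ with $r=1$. Using \eqref{eq:lowb} and \eqref{eq:loww}, we get
\[
\norm w_0+\Delta\norm{P\beta}_1\le C(F+\norm\gamma_0).
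\]
Since $|\beta|_\ell\le\norm{P\beta}_1+|(P-1)\beta|_\ell$, it follows that $N\le C(JF+N/J)$. Fix $J\ge2C$. Then $N\le C(\Delta^{1/4}N+\rho)$ with a new constant. For a sufficiently small $\Delta_0\le1/J$, we conclude that $N\le C\rho$.

\emph{Step 5: bounding $\rho$.} In \eqref{eq:R}, split $d_l=\Pi_{2k}d_l+(1-\Pi_{2k})d_l$. The second part produces terms
\[
\Pi_k\big(c\,\partial^\alpha(1-\Pi_{2k})d_l\big)=\Pi_k\big(((1-\Pi_k)c)\,\partial^\alpha(1-\Pi_{2k})d_l\big),\qquad|\alpha|\le2,
\]
where the coefficient $c$ and the function $d_l$ are bounded in $H^{s-1}$. The first factor is $O(k^{1-s})$ in $L^2$. The second is $O(k^{-2})$ in $L^\infty$, since $s>5+D/2$. So these terms are $O_1(k^{-s})$.

Write $\mathfrak d=\mathfrak d_{2k}(\theta,\theta')$. The first part contributes at most $C\ell^{-1}(k+\eps^2k^2)\eps\mathfrak d$ to $|\Pi_kR_1|_\ell$. It contributes at most $C(k+\eps^2k^2)\mathfrak d$ to $\norm{\Pi_kR_2}_0$, and at most $C(1+\eps^2k)\eps^{-1}\mathfrak d$ to $\norm{\Pi_kR_3}_{-1}$. Finally, $\norm{d_j(\Delta)}_0\le\mathfrak d+Ck^{-s}$ for $j=1,2$. Hence $\rho\le C\Delta^{-1}(k^{-s}+\Gamma(k)\mathfrak d)$.

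Since $\norm{\theta-\theta'}\le N/\Delta$, renaming $2k$ as $k$ proves the theorem for $k\ge2$. For $k<2$ it follows from the boundedness of $\Theta$.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:rate}}
From now on, constants may depend on $\Delta$. We may assume that $n\eps^2\ge1$ and $n\ge5$. Let $u$ be any response, with $g=\E[u\mid x]$. Apply the Marcinkiewicz--Zygmund inequality to each empirical Fourier coefficient. Using the triangle inequality and Parseval's identity, respectively, we get for $q\ge2$
\begin{equation}\label{eq:mz}
\big\lVert\norm{S_{k_0}[u]-\Pi_{k_0}g}_\infty\big\rVert_{L^q}\le C_qn^{-1/4}\norm u_{L^q},\qquad
\E\norm{S_k[u]-\Pi_kg}_0^2\le C\frac{k^D}n\E u^2.
\end{equation}
We apply these bounds conditionally on the earlier parts of the sample. If $g$ is bounded in $H^s$, then also $\norm{g-\Pi_{k_0}g}_\infty\le Ck_0^{D/2-s}\le Cn^{-3/4}$.

Put $\mu=\Lambda_1-x\cdot p$, $V=2\Lambda_2$ and $T=6\eps\Lambda_3$, all at time $\Delta$. The Burkholder and Gronwall inequalities give $\norm{X_\Delta-\varphi_\Delta(x)}_{L^q}\le C_q\eps$, so $\norm{z-\mu(x)}_{L^q}\le C_q\eps$. Let $e_i$ be the $L^q$ norm of $\norm{\mu_i-\mu}_\infty$. Since $\Pi_{k_0}\mu_i=\mu_i$,
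\[
e_i\le C_qn^{-1/4}(\eps+e_{i-1})+Cn^{-3/4}.
\]
As $\eps\ge n^{-1/2}$, we obtain in turn $e_1\le C_qn^{-1/4}$, $e_2\le C_q\eps$ and $e_3\le C_q\eps n^{-1/4}$.

Thus $\delta=(\mu-\mu_3)/\eps$ has sup norm $O(n^{-1/4})$ in every $L^q$. For $u=(z-\mu_3(x))/\eps$,
\[
\E[u\mid x]=\delta,\qquad\E[u^2\mid x]=V+\delta^2,\qquad\E[u^3-3\widetilde Vu\mid x]=T+3(V-\widetilde V)\delta+\delta^3.
\]
By \eqref{eq:mz} and $\norm{\Pi_{k_0}\delta^2}_\infty\le Cn^{1/4}\norm\delta_\infty^2$, the sup norm of $\widetilde V-V$ is also $O(n^{-1/4})$ in every $L^q$. The biases $\delta^2$ and $3(V-\widetilde V)\delta+\delta^3$ are therefore $O(n^{-1/2})$, and all responses have bounded second moments.

The second bound in \eqref{eq:mz} now gives $\E\,\mathrm{Loss}(\theta)\le C\sqrt{k^D/n}$. Since $\mathfrak d_k(\theta,\widehat\theta)\le2\,\mathrm{Loss}(\theta)+n^{-1/2}$, Theorem~\ref{thm:stab} yields
\[
\E\norm{\widehat\theta-\theta}\le C\big(k^{-s}+\Gamma(k)\sqrt{k^D/n}\big).
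\]
At $k=k_*$ the second term is at most $3k_*^{-s}$.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:rate}}
We need an expansion of the density, which follows from the classical parametrix method \cite{friedman}.

\begin{lemma}\label{lem:par}
Let $\mathrm dZ=A(t,Z)^{1/2}\dd B$ with $Z_0=0$, where $A$ is continuous and $C^2$ in space. Let $\bar A(t)$ be continuous, with eigenvalues in a fixed compact subset of $(0,\infty)$. Suppose that $|A-\bar A|\le\alpha$ and $|\nabla A|+|\nabla^2A|\le\delta\le1$. Let $g$ and $G$ be the Gaussian transition kernels for $\bar A$ and $\frac32\bar A$. If $\alpha$ is small enough, the density $\pi$ of $Z_\Delta$ satisfies
\[
|\pi-\pi_0-\pi_1|\le C\delta(\alpha+\delta)\,G(0,0;\Delta,\cdot),\qquad|\pi_1|\le C\delta\,G(0,0;\Delta,\cdot).
\]
Here $\pi_0$ is the density of $\mathcal N(0,\int_0^\Delta A(t,0)\dd t)$, and
\[
\pi_1(y)=\frac12\sum_{i,j}\partial_{y_i}\partial_{y_j}\int_0^\Delta\!\!\int\big(A_{ij}(t,z)-A_{ij}(t,0)\big)g(0,0;t,z)\,g(t,z;\Delta,y)\dd z\dd t.
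\]
\end{lemma}
\begin{proof}
Let $\widetilde g(r,z;t,\cdot)$ be the density of $\mathcal N(z,\int_r^tA(\tau,z)\dd\tau)$, and set
\[
h(r,z;t,y)=\tfrac12\sum_{i,j}\partial_{y_i}\partial_{y_j}\big[(A_{ij}(t,y)-A_{ij}(t,z))\,\widetilde g(r,z;t,y)\big].
\]
Write $*$ for composition of kernels, integrated over the intermediate time and state. Duhamel's formula for the forward equation reads $\pi=\widetilde g+h*\pi$. For small $\alpha$ and $j\le2$,
\[
|\nabla_y^j\widetilde g|\le C(t-r)^{-j/2}G,\qquad|\nabla_y^j(\widetilde g-g)|\le C\alpha(t-r)^{-j/2}G.
\]
The same bounds hold after multiplying the left sides by $|y-z|/\sqrt{t-r}$. Hence $|h|\le C\delta(t-r)^{-1/2}G$.

By the Chapman--Kolmogorov identity for $G$, the $m$th term of the iteration is at most $(C\delta)^mG/\lfloor m/2\rfloor!$. The remainder tends to zero in total variation. Thus $\pi=\widetilde g+h*\widetilde g+O(\delta^2)G$. Replacing $\widetilde g$ by $g$ in both factors of $h*\widetilde g$ costs $O(\alpha\delta)G$ and produces $\pi_1$.
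\end{proof}

\emph{The alternatives.} Let $q=\lceil1/\Delta\rceil$ and $f=ve_1$, where $v=1/(q\Delta)\le1$. Let $k$ be the least multiple of $q$ with $k\ge\max\{k_*,3q\}$. Put $\alpha=c_0k^{-s}$, where $c_0$ is a small constant.

Choose a real Schwartz function $\psi$ whose Fourier transform has compact support in $\{|\xi_1|\ge1\}$ and is positive on $[2,2+2\pi]\times[0,2\pi]^{D-1}$. For signs $(\vartheta_j)_{j\in\Z^D}$ with period $k/q$ in each coordinate, define
\[
\psi_\vartheta(x)=\sum_j\vartheta_j\psi(kx-j),\qquad
w_\vartheta=\frac\alpha{k^2}\begin{pmatrix}\partial_2^2\psi_\vartheta&-\partial_1\partial_2\psi_\vartheta\\-\partial_1\partial_2\psi_\vartheta&\partial_1^2\psi_\vartheta\end{pmatrix}\oplus0.
\]
Then $\norm{w_\vartheta}_{C^r}\le C\alpha k^r$ for $r\le s$, so $(f,I+w_\vartheta)\in\Theta$ for small $c_0$. The rows of $w_\vartheta$ are divergence free. Its modes $e^{i\xi\cdot x}$ satisfy $\xi\in2\pi q\Z^D$ and $k\le|\xi_1|\le|\xi|\le Ck$.

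Keep only the modes with $\xi/k$ in the cube above. The discrete Parseval identity gives
\[
\norm{w_\vartheta-w_{\vartheta'}}_0^2\ge c\alpha^2k^{-D}\sum_{j\in(\Z/k\Z)^D}|\vartheta_j-\vartheta_j'|^2,
\]
and likewise $\norm{w_\vartheta}_0\ge c\alpha$. By the Varshamov--Gilbert lemma \cite[Lemma~2.9]{tsybakov}, there are at least $\max\{2,e^{ck^D}\}$ patterns whose matrices are mutually $c\alpha$ apart.

\emph{The information in one observation.} Fix $w=w_\vartheta$ and $x$. The process $Z_t=(X_t-x-tve_1)/\eps$ satisfies Lemma~\ref{lem:par} with
\[
\bar A=I,\qquad A(t,z)=I+w(x+tve_1+\eps z),\qquad |A-\bar A|\le C\alpha,\qquad\delta\le C\eps k^2\alpha.
\]
Each mode has $v\xi_1\Delta\in2\pi\Z\setminus\{0\}$, so $\pi_0$ is the density of $\mathcal N(0,\Delta I)$. This is exactly the law of $Z_\Delta$ when $w=0$. The characteristic function of the Brownian bridge gives $\pi_1=\frac12\sum_{i,j}\partial_i\partial_j(\pi_0\mathcal J_{ij})$, where
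\[
\mathcal J=\sum_\xi\widehat w_\xi e^{i\xi\cdot x}I_\xi(y),\qquad I_\xi(y)=\int_0^\Delta e^{itv\xi_1}\phi(t)\dd t,\qquad
\phi(t)=\exp\Big(\frac{i\eps t\,\xi\cdot y}\Delta-\frac{\eps^2|\xi|^2t(\Delta-t)}{2\Delta}\Big).
\]
Since $\widehat w_\xi\xi=0$, the matrix $\mathcal J$ is divergence free in $y$. Thus $\pi_1=\frac12\mathcal J:\nabla^2\pi_0$.

We bound $I_\xi$ in two ways. First, $|I_\xi|\le\int|\phi|\le C\min\{1,(\eps k)^{-2}\}$. Second, integrate by parts with the primitive $(e^{itv\xi_1}-1)/(iv\xi_1)$, which vanishes at both endpoints. This gives
\[
|I_\xi|\le\frac Ck\int_0^\Delta|\dot\phi|\dd t\le\frac Ck\big(\eps k|y|+\eps^2k^2\big)\min\{1,(\eps k)^{-2}\}\le C(1+|y|)\min\{\eps,k^{-1}\}.
\]
Together, $|I_\xi|\le C(1+|y|)/\Gamma(k)$. Parseval's identity in $x$ yields $\iint\pi_1^2/\pi_0\dd y\dd x\le C\alpha^2/\Gamma(k)^2$.

The remainder in Lemma~\ref{lem:par} is at most $C\eps k^4\alpha^2G\le C\alpha G/\Gamma(k)$, because $\eps\Gamma(k)\le3k^2$ and $s\ge6$. Moreover $\int G^2/\pi_0<\infty$. Relative entropy is bounded by the $\chi^2$ divergence. So the relative entropy of the whole sample with respect to the model $w=0$ is at most
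\[
Cn\alpha^2/\Gamma(k)^2\le Cc_0^2k^D,
\]
where we used that $k\ge k_*$ implies $n\le k^{2s+D}\Gamma(k)^2$. For small $c_0$, this is less than one tenth of the logarithm of the number of alternatives. Fano's method \cite[Theorem~2.5]{tsybakov} then shows that every estimator has error at least $c\alpha$, with probability bounded below, under one of these models. Since $\alpha\ge cr_{n,\eps}$, the proof is complete.\qed

\subsection{Proof of Theorem~\ref{thm:nec}}
\begin{lemma}\label{lem:hell}
Suppose that $f$ and $a$ are $C^2$, with bounded derivatives of orders $0,1,2$, and that $a$ is uniformly positive definite. The squared Hellinger distance between the law of $X_\Delta$ and \eqref{eq:gauss} is at most $C\eps^2$, uniformly in $x$.
\end{lemma}
\begin{proof}
We may assume that $\eps$ is small. The process $Z_t=\nabla\varphi_t(x)^{-1}(X_t-\varphi_t(x))/\eps$ has bounded moments. Its drift is at most $C\eps|Z_t|^2$, and its diffusion matrix satisfies $|\nabla A|+|\nabla^2A|\le C\eps$. By Girsanov's theorem, removing the drift costs $O(\eps^2)$ in relative entropy.

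Next replace $A(t,z)$ by $A(t,0)+\chi(\sqrt\eps z)(A(t,z)-A(t,0))$, where $\chi$ is a cutoff equal to $1$ on the unit ball. This changes the law by at most $\Pr(\sup_t|Z_t|\ge\eps^{-1/2})=O(\eps^2)$ in total variation. Lemma~\ref{lem:par} now applies with $\bar A(t)=A(t,0)$, $\alpha=C\sqrt\eps$ and $\delta=C\eps$. It bounds the $\chi^2$ divergence from $\mathcal N(0,A_\Delta(x))$ by $C\eps^2$. Each of the three divergences controls the squared Hellinger distance.
\end{proof}

Every orbit of $f$ crosses the hyperplane $e^\perp$ exactly once, transversally. Hence there are global coordinates in which $f=e_1$. The pair $(\varphi_\Delta,A_\Delta)$ transforms naturally under diffeomorphisms, so we may work in these coordinates.

For small $\tau\ne0$, let $g(x)=x+\tau\sin(2\pi x_1/\Delta)e_1$ and $f'=g_*e_1$. Since $g$ commutes with translation by $\Delta e_1$, we have $\varphi_\Delta'=\varphi_\Delta$. We seek $a'=g_*(a+w)$. The condition $A_\Delta'=A_\Delta$ becomes
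\[
\int_0^\Delta w(x+te_1)\dd t=u(x),\qquad u=g^*A_\Delta-A_\Delta.
\]
Let $\chi(x_1)$ be smooth, equal to $0$ for $x_1\le0$ and to $1$ for $x_1\ge1$. The locally finite sum
\[
\widetilde u(x)=\sum_{j\ge1}(\chi u)(x-j\Delta e_1)-\sum_{j\ge0}((1-\chi)u)(x+j\Delta e_1)
\]
satisfies $\widetilde u(x+\Delta e_1)-\widetilde u(x)=u(x)$. So $w=\partial_1\widetilde u$ is a solution. We may add $\tau\cos(2\pi x_1/\Delta)I$ to $w$, and at least one of these two choices gives $a'\not\equiv a$ on $U$. Also $f'\ne f$ on a dense set.

As $\tau\to0$, $\theta'\to\theta$ in $C^\infty$ on compact sets. Return to the original coordinates, and cut off $\theta'-\theta$ outside a ball containing all orbits of both drifts from $\overline\Omega$ up to time $\Delta$. For small $\tau$, this gives a smooth $\theta'$ in the prescribed neighbourhood that satisfies (i) and (ii).

Lemma~\ref{lem:hell} gives (iii). The Hellinger affinity of the two sample laws is then at least $(1-C\eps^2)^n$ for small $\eps$. This stays bounded below when $n\eps^2$ is bounded, so no consistent test between $\theta$ and $\theta'$ exists.\qed

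\subsection{Proof of Theorem~\ref{thm:suf}}
\emph{Step 1: a local linear system.} Put $H=f\cdot p+\frac12a(p,p)$, and let $\Psi_t$ be its Hamiltonian flow. We use the bracket $\{H,W\}=\nabla_pH\cdot\nabla_xW-\nabla_xH\cdot\nabla_pW$.

For small $p$, the method of characteristics solves $\partial_t\Lambda=H(x,\nabla_x\Lambda)$ with $\Lambda(0)=x\cdot p$, and gives $\Psi_t(x,\nabla_x\Lambda)=(\nabla_p\Lambda,p)$. The Taylor coefficients of $\Lambda$ in $p$ solve \eqref{eq:hier} with $\eps=0$. Conservation of energy for $\theta'$ reads
\[
H'(x,\nabla_x\Lambda')=H'(\nabla_p\Lambda',p).
\]
Modulo $O(|p|^4)$, this identity involves only the first three coefficients of $\Lambda'$. If they agree with those of $\Lambda$ on $\Omega$ at time $\Delta$, then $H'\circ\Psi_\Delta=H'+O(|p|^4)$ over $\Omega$. Hence also $H'\circ\Psi_{-\Delta}=H'+O(|p|^4)$ over $\varphi_\Delta(\Omega)$.

Let $T_t$ be pullback by the Hamiltonian flow of $f\cdot p$; it preserves degrees in $p$. Put $Q_t=\frac12(\varphi_t^*a)(p,p)$. On power series in $p$ we have $\Psi_t^*=\mathcal S_tT_t$, where
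\[
\frac{\mathrm d}{\mathrm dt}\mathcal S_t^{-1}W=-\{Q_t,\mathcal S_t^{-1}W\}.
\]
Each bracket with $Q_t$ raises the degree by one. Let $W=\beta+\omega$, with $\beta$ linear and $\omega$ quadratic in $p$. The cubic part of $\mathcal S_t^{-1}W$ is
\[
\mathcal D_tW=-\int_0^t\{Q_\tau,\omega\}\dd\tau+\int_0^t\!\!\int_0^\tau\{Q_\tau,\{Q_{\tau'},\beta\}\}\dd\tau'\dd\tau.
\]
The function $T_tW$ has no cubic part. Therefore both $H'$ and $H$ solve
\begin{equation}\label{eq:D}
\mathcal D_\Delta W=\mathcal D_{-\Delta}W=0\quad\text{on }U.
\end{equation}
This is a linear differential system with smooth coefficients, of order one in $\omega$ and two in $\beta$.

\emph{Step 2: finite type.} Replace $\nabla_x$ by $\xi\in\mathbb C^D\setminus\{0\}$. The principal part of $\mathcal D_t$ becomes $-l_t\omega+\frac12l_t^2\beta$, where $l_t(p)=\xi\cdot A_tp$. Since $A_\Delta>0>A_{-\Delta}$, the linear forms $l_\Delta$ and $l_{-\Delta}$ are nonzero and distinct. A null vector satisfies $2\omega=l_\Delta\beta=l_{-\Delta}\beta$, so it vanishes.

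We recall the standard consequences of this injectivity; see \cite{spencer}. The maximal minors of the symbol are homogeneous and have no common nonzero complex root. By the Nullstellensatz and Cramer's rule, the solutions of the frozen principal system are polynomials of bounded degree. So the following holds at each point for all large $m$:
\begin{quote}
$(\mathrm I_m)$ The frozen principal system has no nonzero solution with $\omega$ and $\beta$ homogeneous in $x$ of degrees $m$ and $m+1$.
\end{quote}
Differentiation shows that $(\mathrm I_m)$ implies $(\mathrm I_{m+1})$. Under $(\mathrm I_m)$, the equations differentiated $m-1$ times can be solved locally for their highest derivatives. The vector $\mathbf j$ of lower derivatives then satisfies
\begin{equation}\label{eq:jet}
\partial_i\mathbf j=\mathcal M_i(x)\,\mathbf j,\qquad i=1,\dots,D,
\end{equation}
with smooth matrices $\mathcal M_i$. This holds in distributions, so solutions are smooth. A solution on a connected set that vanishes to infinite order at one point vanishes identically.

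Let $\mathcal W^m$ be the space of Taylor polynomials $(\omega,\beta)$ at $z$, of degrees at most $m$ and $m+1$, that satisfy the equations through order $m-1$. Once $(\mathrm I_m)$ holds at $z$, the truncations $\mathcal W^{m+1}\to\mathcal W^m$ are injective. Their dimensions therefore stabilize at the dimension of the space of formal solutions.

Call the system \emph{rigid} if that dimension is at most one. Equivalently, $(\mathrm I_m)$ holds and $\dim\mathcal W^m\le1$ for some $m$. This means that two minors, built from finitely many derivatives of the coefficients at $z$, are nonzero. Let $\mathcal A$ be the set of smooth $a$ for which \eqref{eq:D} is rigid. It is open. The minors are polynomials in $a$. So if $a_*\in\mathcal A$, then $(1-\tau)a+\tau a_*\in\mathcal A$ for all but finitely many $\tau\in[0,1]$. Thus $\mathcal A$ is dense as soon as it is nonempty.

\emph{Step 3: $\mathcal A$ is nonempty.} We use the following case of \cite[Theorem~1]{kruglikov}. Arbitrarily $C^2$-close to any metric on a disc of dimension $D\ge2$, there is a nonempty $C^2$-open set of metrics for which every integral of the geodesic flow that is quadratic in momenta is a constant multiple of the Hamiltonian.

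Apply this to the metric of a paraboloid near its vertex, and choose a real-analytic metric in the open set. Its scalar curvature has a positive local maximum. Denote its Hamiltonian by $Q$, centre the disc at $0$, and consider
\begin{equation}\label{eq:lim}
\{Q,\omega\}=0,\qquad\{Q,\{Q,\beta\}\}-\{\partial_1Q,\omega\}=0.
\end{equation}
Its symbol is again injective for complex $\xi\ne0$. On each smaller disc it has the form \eqref{eq:jet} with analytic coefficients. Integration along rays from $0$ therefore turns any formal solution into an analytic solution on the disc.

For such a solution, $\omega=cQ$. Since $\partial_1Q=\{p_1,Q\}$, the second equation becomes $\{Q,\{Q,\beta-cp_1\}\}=0$. Thus $\{Q,\beta-cp_1\}=c'Q$, and the vector field $\beta-cp_1$ is an infinitesimal homothety. The derivative of the scalar curvature along it is a fixed nonzero multiple of $c'$ times that curvature. Evaluating at the local maximum gives $c'=0$. Then $(\beta-cp_1)^2$ is a quadratic integral of rank at most one, so it vanishes. Hence \eqref{eq:lim} is rigid.

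Now form $\mathcal D_t$ with drift $e_1$ and quadratic part $Q$. As $t\to0$, the operators
\[
(\mathcal D_{-t}-\mathcal D_t)/(2t)\qquad\text{and}\qquad(\mathcal D_t+\mathcal D_{-t})/t^2
\]
converge to those in \eqref{eq:lim}, together with all derivatives of their coefficients. So the system with step $t$ is rigid for small $t$. By rescaling, the system with step $\Delta$, drift $e_1$ and quadratic part $Q(tx/\Delta,p)$ is rigid.

The given $f$ equals $e_1$ in flow-box coordinates around the embedded segment $\varphi_{[-\Delta,\Delta]}(z)$. Rigidity depends only on the germ of $a$ along this segment, and it is invariant under changes of coordinates. Extending the example by a partition of unity gives an element of $\mathcal A$.

\emph{Step 4: proof of (i).} Let $a\in\mathcal A$. By Steps 1 and 2, $H'=cH$ on $U$ for a constant $c$, and ellipticity gives $c>0$. The first two limiting cumulants determine $A_\Delta(z)$, so $A'_\Delta(z)=A_\Delta(z)$. The orbit segment from $z$ lies in $U$, and hence $A_t'(z)=A_{ct}(z)$ for $0\le ct\le\Delta$. Both families of matrices are strictly increasing in $t$. Thus $c<1$ would give $A'_\Delta(z)<A_\Delta(z)$, and $c>1$ would give the reverse inequality. Therefore $c=1$.

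\emph{Step 5: proof of (ii).} After an affine change of variables, $\overline\Omega\subset(0,1)^D$. Choose a smooth $\chi\ge0$ that is positive exactly on $\Omega$. Draw $n$ uniform points in the cube, and replace those in $\Omega$ by observed pairs. Use the response $\chi(x)\,p\cdot(y-x)$, which is zero at the remaining points. This is an independent sample with uniform design. Its scaled cumulants are $\chi^j\Lambda_j$, where in this step $x\cdot p$ is subtracted from $\Lambda_1$ and from its estimate.

For smooth $\theta$, differentiation of the stochastic flow shows that $P_t$ is bounded on each $C_b^r$, uniformly in $\eps$ and $t\le\Delta$. By \eqref{eq:hier}, the functions $\chi^j\Lambda_j$ are bounded in each $C^r$ and converge uniformly to $\chi^j\Lambda_j^0$ as $\eps\to0$. Apply the three steps of Section~\ref{sec:est} with $k\to\infty$ and $k^D/(n\eps^2)\to0$. The estimates in the proof of the upper bound give $\norm{\widehat\Lambda_j-\chi^j\Lambda_j^0}_0\to0$ in probability.

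Let $\widehat\theta$ minimize $\sum_j\norm{\widehat\Lambda_j-\chi^j\Lambda_j^0(\theta')}_0$ over $\theta'\in\mathcal C$, up to $1/n$. The class $\mathcal C$ is compact in $C^{s-1}_{\mathrm{loc}}$, and the limiting cumulants on $\overline\Omega$ are continuous in this topology. By (i), the quantity $\sum_j\norm{\chi^j(\Lambda_j^0(\theta')-\Lambda_j^0(\theta))}_0$ is bounded away from zero on $\{\theta'\in\mathcal C:\sup_U|\theta'-\theta|\ge\eta\}$, for each $\eta>0$. Hence $\sup_U|\widehat\theta-\theta|\to0$ in probability.\qed

\end{document}
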